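# Short Consistency Cuts Nearly Close the Dantzig-Wolfe Gap of the Temporal Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dantzig-Wolfe relaxation of the temporal knapsack problem is known to be exact once all of its exponentially many consistency cuts are added. We prove that short cuts already do almost all of this work. With $n$ items and integer capacity $C$, cuts on $O(\varepsilon^{-8}\log 2C)$ variables bring the bound within a factor $1+\varepsilon$ of the optimum, whatever the number of items, the number of blocks and the block size. For fixed $\varepsilon$, an explicit family of size polynomial in $n$ and $C$ suffices. For time-dependent capacities, that is, for general unsplittable flow on a path, cuts on $O(\varepsilon^{-8}\log^3 2nC)$ variables suffice. In contrast, cuts on complete patterns can need exponential size to reach a gap of 3%, even when combined with branching. Closing the gap entirely can require exponentially many cuts of any length.

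*Keywords:* integer programming, Dantzig-Wolfe reformulation, cutting planes, integrality gap, unsplittable flow on a path

## 1 Introduction

In a *Dantzig-Wolfe* (DW) relaxation with linking variables, every block chooses a probability distribution over its integer solutions, and the blocks agree on the mean of each shared variable. A *consistency cut* (Clausen, Lusby and Ropke, 2021) also makes two blocks agree on the probability of a *pattern*, which is an assignment of values to shared binary variables. Clausen et al. proved that the complete family of cuts makes a chain of blocks exact. On the *temporal knapsack problem* (TKP), they solved all 200 benchmark instances within eight cut rounds and without branching. Their theorem uses exponentially many cuts, however, and gives no guarantee for a small part of the family.

Cifuentes, Dey and Xu (2024) organize such equations into a hierarchy by the number of variables involved, and bound the gap at each level for general packing and covering problems. Angulo and Dey (2026) generate several kinds of consistency rows, and show that partial patterns can be exponentially more economical than complete ones. For general packing blocks, a constant gap survives until patterns have linear length (see Section 5). A guarantee for short patterns must therefore use the structure of the problem.

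The TKP is the uniform-capacity case of *unsplittable flow on a path* (UFP). It is strongly NP-hard (Bonsma et al., 2011). Approximation schemes for UFP exist, but they rest on dynamic programming (Bansal et al., 2006; Grandoni et al., 2022b), and less is known about relaxations. Anagnostopoulos et al. (2013) give formulations with constant gap. The Sherali-Adams hierarchy retains a gap near 2 for a linear number of rounds on a single knapsack (Karlin et al., 2011). With exponentially varying capacities, level $r$ of that hierarchy and of the knapsack intersection hierarchy has gap $\Omega(n/r)$ (Chekuri et al., 2009; Jozefiak et al., 2022). We know of no earlier proof that a low level of a general-purpose hierarchy has gap $1+\varepsilon$ for the TKP.

We establish three results. 1) For the TKP, consistency cuts of length $O(\varepsilon^{-8}\log 2C)$ give gap $1+\varepsilon$, and $(2nC)^{O(\varepsilon^{-8})}$ of them suffice. They can be listed before any column is generated. 2) For general UFP, polylogarithmic length suffices. 3) In the first result, short cuts cannot be replaced by complete patterns and branching, and $\varepsilon$ cannot be taken to be zero. These results concern the strength of the bound. The pricing problems remain integer programs, and we do not claim a faster approximation scheme.

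Several tools are borrowed. Checking capacity at start times is from Calinescu et al. (2011). Grouping by profit density appears in Batra et al. (2015), creating slack by deleting a thin layer of items in Grandoni et al. (2018), and randomized sketching of UFP solutions in Grandoni et al. (2022a). Joining distributions along a chain is classical (Vorob'ev, 1962). The new steps are a division of the items by dual prices, a sample whose distribution short cuts determine exactly, and a conversion of that sample into a feasible solution.

Section 2 fixes the model, and Section 3 proves the main theorem. Section 4 treats time-dependent capacities, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Dantzig-Wolfe reformulation of the temporal knapsack problem

There are $n$ items and times $1,\dots,T$, where as usual $T\le 2n$. Item $j$ has profit $p_j>0$, integer weight $1\le w_j\le C$, and an interval $I_j$ of times starting at $s_j$. Let $A_t=\{j:t\in I_j\}$ and $\operatorname{load}_t(X)=w(X\cap A_t)$. The problem is

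$$(\mathsf{TKP})\qquad \mathrm{OPT}=\max\{p(X):\operatorname{load}_t(X)\le C\ \text{ for all } t\}.$$

Split the times arbitrarily into blocks of consecutive times. A *column* of block $i$ is a set $S$ of items occurring in that block that satisfies its constraints. The DW relaxation chooses a distribution $(\lambda_{iS})_S$ for each block, such that item $j$ has the same probability $x_j$ in every block where it occurs. It maximizes $\sum_jp_jx_j$.

A *pattern* between two blocks assigns 0/1 values to some of their shared items. Its *length* is the number of items assigned, and it is *complete* if it assigns all of them. The consistency cut for a pattern $q$ between blocks $i$ and $i'$ is

$$\sum_{S\text{ matches }q}\lambda_{iS}=\sum_{S\text{ matches }q}\lambda_{i'S}.$$

We write $z(\mathcal F)$ for the DW bound after adding a family $\mathcal F$ of cuts. The cuts are valid, so $z(\mathcal F)\ge \mathrm{OPT}$. Given $\lambda$, let $\mu_t$ be the distribution of $S\cap A_t$, where $S$ is a random column of the block containing $t$.

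We repeatedly use the following fact.

**Start-time principle.** If $j$ starts last among the items of $X\cap A_t$, then $X\cap A_t\subseteq X\cap A_{s_j}$. An upper bound on a monotone function of $X\cap A_t$ therefore only needs checking at the start times of members of $X$.

### 2.1 Example

Clausen et al. (2021) consider

$$\max\{3x_1+2x_2+2x_3+3x_4:\ 2x_1+x_2+x_3\le2,\ \ x_2+x_3+x_4\le 2,\ \ x\in\{0,1\}^4\}$$

with one constraint per block. Here $\mathrm{OPT}=6$. Mixing $\{1\}$ and $\{2,3\}$ equally in the first block, and $\{2,4\}$ and $\{3,4\}$ equally in the second, gives the value 6.5. One cut of length two removes the gap. We return to this instance in Section 5.

## 3 Short consistency cuts

All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, every TKP instance and every decomposition into consecutive blocks, there is a family $\mathcal F$ of consistency cuts such that:*

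1. *every cut has length $O(\varepsilon^{-8}\log 2C)$;*
2. *$|\mathcal F|\le(2nC)^{O(\varepsilon^{-8})}$, and $\mathcal F$ can be listed deterministically in time polynomial in this bound and the input size;*
3. *$z(\mathcal F)\le(1+\varepsilon)\,\mathrm{OPT}$.*

The proof rounds an arbitrary solution of the strengthened relaxation. Lemma 2 divides the items into layers, in each of which we can afford to waste a small share of the layer's capacity. We then represent each column by a small random sample of *tokens*. Lemmas 3 and 4 join the samples from different times into one token set. Lemmas 5 to 7 replace the tokens by real items.

Fix an odd integer $N\ge9$, and put $\gamma=1/N$ and $R=N^8$.

### 3.1 Dividing the items into layers

Let

$$\mathrm{LP}(\sigma)=\max\Big\{\sum_jp_jy_j:\ \sum_{j\in A_t}w_jy_j\le\sigma\ \text{ for all }t,\ \ 0\le y\le1\Big\}.$$

The following bound is known with better constants. We include a short proof.

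**Lemma 1.** $\mathrm{LP}(C)\le10\,\mathrm{OPT}$.

*Proof.* Let $y$ be optimal. On the items heavier than $C/2$, the vector $y/2$ sums to at most 1 at each time. Interval matrices are totally unimodular, so these items contribute at most $2\,\mathrm{OPT}$.

Sample each remaining item independently with probability $y_j/4$. Keep a sampled item $j$ if the other sampled items in $A_{s_j}$ weigh at most $C/2$. By Markov's inequality this has probability at least $1/2$. The kept set is feasible by the start-time principle, so these items contribute at most $8\,\mathrm{OPT}$. ∎

Put $L=\lceil\log_2C\rceil$ and $\sigma_k=2^{L-k}$. For prices $\beta\in\mathbb R_+^T$, write $\beta(I)=\sum_{t\in I}\beta_t$ and $|\beta|=\sum_t\beta_t$.

**Lemma 2.** *One can compute in polynomial time a partition of the items into layers $D_0,\dots,D_L$, and strictly positive prices $\beta^0,\dots,\beta^L$, such that:*

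- *(a) $\operatorname{load}_t(D_k)\le\sigma_k$ for all $t$ and all $k\ge1$;*
- *(b) $p_j\le w_j\beta^k(I_j)$ for all $j\in D_k$;*
- *(c) $\sum_k\sigma_k|\beta^k|\le5\,\mathrm{LP}(C)$.*

*Proof.* By duality,

$$\mathrm{LP}(\sigma)=\min_{\beta\ge0}\ \sigma|\beta|+\sum_j\big(p_j-w_j\beta(I_j)\big)^+.$$

Let $\beta^k$ be optimal for $\sigma_{k+1}$, and let $H_{k+1}=\{j:p_j>w_j\beta^k(I_j)\}$. By complementary slackness, a primal optimum equals 1 on $H_{k+1}$. Hence $H_{k+1}$ has load at most $\sigma_{k+1}$ at all times. In particular $H_{L+1}=\emptyset$, since $\sigma_{L+1}=1/2$.

Place $j$ in $D_k$ for the least $k$ with $j\notin H_{k+1}$. Then (b) holds, and (a) follows from $D_k\subseteq H_k$.

Using $\beta^k$ in the dual for $\sigma_{k+2}$ gives

$$\sigma_{k+2}|\beta^k|\le \mathrm{LP}(\sigma_{k+1})-\mathrm{LP}(\sigma_{k+2}).$$

Summing over $k$ gives $\sum_k\sigma_k|\beta^k|\le4\,\mathrm{LP}(\sigma_1)\le4\,\mathrm{LP}(C)$. A small increase makes all prices positive and preserves (b) and (c). ∎

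Let $a_k=\sigma_k/R$. An item $j\in D_k$ is *large* if $w_j\ge a_k$, and *small* otherwise. Let $U_k$ be the set of small items of $D_k$.

### 3.2 The family of cuts

Choose a random set $M$ of *marked* items from $D_1\cup\dots\cup D_L$. Item $j\in D_k$ is marked with probability $\min\{1,w_j/a_k\}$, and the marks are 3-wise independent.

The standard construction needs at most $(2nC)^3$ outcomes. Take a field of size $2^s$ with $\max\{n,\sigma_0\}\le2^s\le2nC$, and evaluate a random polynomial of degree at most two at $n$ distinct points. Every marking probability is a multiple of $2^{-s}$, so it can be realized exactly.

Put

$$M'=\{j\in M:|M\cap A_{s_j}|\le2RL\}.$$

By the start-time principle, $|M'\cap A_t|\le2RL$ for all $t$. Conditional on $j\in M$, the number of other marked items in $A_{s_j}$ has mean and variance at most $RL$, by Lemma 2(a). Chebyshev's inequality gives

$$\Pr(j\notin M'\mid j\in M)\le1/R.\tag{1}$$

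For every outcome $M$, and every two consecutive blocks with shared set $B$, include in $\mathcal F$ all patterns that

- assign arbitrary values to all items of $M'\cap B$, and
- assign the value 1 to at most $2R$ items of $D_0\cap B$.

These patterns have length at most $2R(L+1)$, and

$$|\mathcal F|\le T\,(2nC)^3\,2^{2RL}(n+1)^{2R}\le(2nC)^{O(R)}.$$

We will take $N=O(1/\varepsilon)$, so parts 1 and 2 of Theorem 1 hold. To prove part 3, fix any DW solution that satisfies $\mathcal F$.

### 3.3 Joining the blocks

Let $S\subseteq A_t$ with $w(S)\le C$. A *sample* $Z$ of $S$ consists of the following tokens.

- Every large item $j\in S$ gives a token of size $w_j$.
- For $k\ge1$, every $j\in S\cap U_k\cap M$ gives a token of size $a_k$.
- We make $R$ draws, independent of each other and of $M$. Draw $i$ selects each $j\in S\cap U_0$ with probability $w_j/\sigma_0$, and selects nothing with the remaining probability. If it selects $j$, it gives the token $(j,i)$ of size $a_0$.

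A token is active when its item is. Its *value* is its size times $p_j/w_j$. We write $\operatorname{val}(Z)$ for the total value of $Z$, and $v(Z,Q)$ for the total size of the tokens of $Z$ whose items lie in $Q$. For fixed $S$ and $Q\subseteq U_k$,

$$\mathbb E\,v(Z,Q)=w(S\cap Q),\qquad \operatorname{Var}v(Z,Q)\le a_k\,w(S\cap Q).\tag{2}$$

A token is *tracked* if its item lies in $D_0\cup M'$.

**Lemma 3.** *There is a joint distribution of $M$ and $(S_t,Z_t)_{t\le T}$ with the following properties. Each $S_t$ has distribution $\mu_t$ and is independent of $M$. Each $Z_t$ is a sample of $S_t$ using the marks $M$. The sets $Z_t$ and $Z_{t+1}$ contain the same tracked tokens of items in $A_t\cap A_{t+1}$.*

*Proof.* Fix $M$ and $t$, and let $B=A_t\cap A_{t+1}$. Call the tracked tokens of a sample whose items lie in $B$ its *trace*. We claim that the trace has the same distribution under $\mu_t$ and $\mu_{t+1}$. This is clear if $t$ and $t+1$ lie in one block. Otherwise $B$ is the shared set of two consecutive blocks.

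Let $B_0$ be the set of large items in $D_0\cap B$. Consider a possible trace $Y$, with item sets $Y_1$ in $M'$ and $Y_0$ in $B_0$. A set $S$ with indicator vector $\chi$ produces this trace with probability

$$P_Y(S)=\mathbf 1[S\cap M'\cap B=Y_1]\cdot\Bigg(\sum_{\substack{Y_0\subseteq Q\subseteq B_0\\|Q|\le R}}(-1)^{|Q\setminus Y_0|}\prod_{j\in Q}\chi_j\Bigg)\cdot\prod_{i=1}^Rg_i.\tag{3}$$

Here $g_i=\chi_jw_j/\sigma_0$ if $(j,i)\in Y$, and $g_i=1-\sum_{j\in U_0\cap B}\chi_jw_j/\sigma_0$ if $Y$ has no token from draw $i$. The middle factor equals $\mathbf 1[S\cap B_0=Y_0]$ by inclusion-exclusion, because $|S\cap B_0|\le C/a_0\le R$.

Expanding (3) gives a linear combination of indicators of patterns in $\mathcal F$. Its expectation is therefore the same in both blocks, which proves the claim.

Now, for each $M$, generate the pairs from left to right. Draw $(S_{t+1},Z_{t+1})$ from its own distribution, conditioned on having the same trace as $Z_t$. By the claim, every pair has the required distribution for every $M$. ∎

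A sample may be heavier than the column it represents, so we discount each layer slightly. For a set $Z$ of simultaneously active tokens, define the monotone function

$$\Phi(Z)=(\text{total size of tokens of large items})+\sum_k\min\big\{\sigma_k,\ (v(Z,U_k)-2\gamma\sigma_k)^+\big\}.$$

The next bound does not depend on the number of layers.

**Lemma 4.** *Let $Z$ be a sample of a fixed set $S\subseteq A_t$ with $w(S)\le C$, and let $\tau$ be a token that can occur in $Z$. Then $\Pr(\Phi(Z)>C\mid\tau\in Z)\le16/(R\gamma^3)$.*

*Proof.* Let $W_k=w(S\cap U_k)$ and $m=\max_k\min\{W_k,\gamma\sigma_k\}$. If $m=0$, then $\Phi(Z)=w(S)$, so assume $m>0$. Since $W_k\le\sigma_k$, we have $W_k\le m/\gamma$ for all $k$.

Conditioning on $\tau\in Z$ fixes at most one mark or one draw, and leaves the other marks pairwise independent. Thus $v(Z,U_k)$ is at most $a_k$ plus a variable with mean at most $W_k$ and variance at most $a_kW_k$. As $a_k\le\gamma\sigma_k/2$, Chebyshev's inequality gives

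$$\Pr\big(v(Z,U_k)>W_k+\gamma\sigma_k\mid\tau\in Z\big)\le\frac{4a_kW_k}{\gamma^2\sigma_k^2}\le\frac{4m}{R\gamma^3\sigma_k}.$$

Over the layers with $\sigma_k>m/2$, these bounds sum to at most $16/(R\gamma^3)$.

Suppose that none of these events occurs. Each layer with $\sigma_k>m/2$ then contributes at most $W_k-\min\{W_k,\gamma\sigma_k\}$ to $\Phi(Z)$. The layer defining $m$ is among them, so together they contribute at most $\sum_kW_k-m$. The other layers contribute at most $\sum_{\sigma_k\le m/2}\sigma_k\le m$. Hence $\Phi(Z)\le w(S)\le C$. ∎

Let $Z^*$ consist of the tracked tokens $\tau$ such that $\tau\in Z_s$ and $\Phi(Z_s)\le C$, where $s$ is the start time of $\tau$. Let $Z^*_t$ be its tokens that are active at $t$. Lemma 3 and the start-time principle give

$$Z_t^*\subseteq Z_t\quad\text{and}\quad\Phi(Z_t^*)\le C\qquad\text{for all }t.\tag{4}$$

By (1) and Lemma 4, a token present at its start time enters $Z^*$ with probability at least $1-1/R-16/(R\gamma^3)\ge1-\gamma$. For every $t\in I_j$, the tokens of $j$ in $Z_t$ have expected total size $w_jx_j$. Therefore

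$$\mathbb E\operatorname{val}(Z^*)\ge(1-\gamma)\sum_jp_jx_j,\qquad \mathbb E\,v(Z_t\setminus Z^*,U_k)\le\gamma\sigma_k.\tag{5}$$

### 3.4 From tokens to items

The token of a small item can be worth far more than the item itself. We must therefore fill the space of the tokens with distinct real items of comparable total profit.

In this subsection we fix one layer and write $U,\sigma,a,\beta$ without its index. The arguments hold for any integer $R\ge N^8$.

**Lemma 5.** *Let $w(S\cap U)\le\sigma$, let $Z$ satisfy (2), and let $Q_1\subseteq\dots\subseteq Q_l\subseteq U$. Then*

$$\max_i|v(Z,Q_i)-w(S\cap Q_i)|\le2a+\Xi,$$

*where $\Xi\ge0$, $\ \mathbb E\,\Xi^2\le h^2a\,w(S\cap Q_l)$ and $h=\lceil\log_2(R+1)\rceil+1$.*

*Proof.* This is the Rademacher-Menshov argument. Order $S\cap Q_l$ so that every $S\cap Q_i$ is a prefix. Cut the order into at most $R+1$ pieces, each of weight in $[a,2a)$ except that the last may be lighter. Let $\Xi$ be the largest absolute deviation over prefixes made of whole pieces. Both $v$ and $w$ are monotone, so every prefix deviates by at most $2a+\Xi$.

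A prefix made of whole pieces is a disjoint union of at most $h$ dyadic runs of pieces. By Cauchy-Schwarz, $\Xi^2$ is at most $h$ times the sum of the squared deviations of all dyadic runs. Each piece lies in at most $h$ runs, so (2) gives the result. ∎

**Lemma 6.** *Suppose that random sets $S_t\subseteq A_t$ and token sets $Z_t$ and $Z^*$ satisfy the following for every $t$:*

- *$w(S_t\cap U)\le\sigma$, and $Z_t$ satisfies (2) conditional on $S_t$;*
- *$Z_t^*\subseteq Z_t$, and $\mathbb E\,v(Z_t\setminus Z^*,U)\le\gamma\sigma$.*

*Then there is a random set $X\subseteq U$ with $\operatorname{load}_t(X)\le v(Z_t^*,U)$ for all $t$, and*

$$\mathbb E\,p(X)\ge\mathbb E\operatorname{val}_U(Z^*)-O(\gamma)\,\sigma|\beta|,$$

*where $\operatorname{val}_U$ counts only the tokens of items in $U$.*

*Proof.* **Step 1: types and groups.** Represent the times by consecutive half-open segments of the real line, of lengths $\beta_t$. Item $j$ becomes an interval $J_j$ of length $\beta(I_j)$. The *area* of an item or token is its weight or size times this length. The *density* $p_j/(w_j|J_j|)$ is at most 1 by Lemma 2(b).

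We use two systems of grids, one for each $\xi\in\{0,\frac12\}$. For $e\in\mathbb Z$, the half-open cells of level $e$ have endpoints $(\mathbb Z+\xi)N^e$. Each system is nested because $N$ is odd.

Give $j$ the level $e$ with $N^{e+1}/2<|J_j|\le N^{e+2}/2$. The interior of $J_j$ contains at most one multiple of $N^{e+2}/2$. Hence, in one of the two systems, $J_j$ lies in a single cell of level $e+2$. Choose such a system and call this cell the *frame* of $j$.

The *core* $K$ of $j$ is the union of the level-$e$ cells inside $J_j$. Its *hull* $K^+$ adds one level-$e$ cell on each side, as far as the frame permits. Since $N^e<2\gamma|J_j|$,

$$K\subseteq J_j\subseteq K^+,\qquad |K|\ge(1-4\gamma)|J_j|,\qquad|K^+|\le(1+4\gamma)|J_j|.\tag{6}$$

The *type* of $j$ records $\xi$, the parity of $e$, the position of the core relative to the frame, and the density rounded down to a multiple of $\gamma$. There are $O(N^5)$ types. A *group* consists of all items with the same type and frame. They share their core and hull, so they are all active at any time whose segment meets the core.

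**Step 2: selecting items of one type.** Fix a type and process its groups in order of non-increasing level. We maintain a function $b\ge0$ on the line, initially zero, which records unused token space. At a point $u$ in the segment of time $t$, the invariant is

$$b(u)\le(\text{size of the processed tokens of }Z_t^*)-(\text{load at $t$ of the selected items}).$$

For a group $G$, put $V_G=v(Z^*,G)$ and proceed as follows.

1. Select a heaviest set $Y_G\subseteq G$ with $\operatorname{load}_t(Y_G)\le v(Z_t^*,G)$ for all $t$. Put $\Delta_G=V_G-w(Y_G)\ge0$.
2. Select an inclusion-maximal set $Y_G'\subseteq G\setminus Y_G$ whose weight is at most the value of $b$ on the frame of $G$.
3. Decrease $b$ by $w(Y_G')$ on the hull, and increase it by $\Delta_G$ on the core.

The second operation is well defined because $b$ is constant on the frame. Indeed, let $G$ have level $e$. Earlier groups of that level have disjoint frames. All other earlier groups have level at least $e+2$, and they change $b$ by functions that are constant on cells of level $e+2$.

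The update preserves both $b\ge0$ and the invariant. The selected set $X_\theta$ of this type $\theta$ therefore fits under the tokens $Z_\theta^*$ of this type at all times. The union $X$ over all types satisfies the required load bound.

For the final function $b=b_\theta$, the bounds (6) give

$$\int b_\theta=\sum_G\big(\Delta_G|K_G|-w(Y_G')|K_G^+|\big)\ge(1-4\gamma)\operatorname{area}(Z_\theta^*)-(1+4\gamma)\operatorname{area}(X_\theta).$$

Thus $\operatorname{area}(X_\theta)\ge(1-8\gamma)\operatorname{area}(Z^*_\theta)-\int b_\theta$. Multiply by the rounded density of the type and sum over types:

$$p(X)\ge\operatorname{val}_U(Z^*)-9\gamma\sum_\theta\operatorname{area}(Z_\theta^*)-\sum_\theta\int b_\theta.\tag{7}$$

The expected total token area is $\sum_t\beta_t\,\mathbb E\,v(Z_t^*,U)\le\sigma|\beta|$. The functions $b_\theta$ vanish outside the time segments, whose total length is $|\beta|$. It remains to show that $\sum_\theta\mathbb E\,b_\theta(u)=O(\gamma\sigma)$ for every point $u$.

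**Step 3: little space stays unused.** Fix a type and a point $u$ in the segment of time $t$. Let $G_1,\dots,G_l$ be the groups whose cores contain $u$, in processing order. They are subsets of $A_t$, and no other group increases $b(u)$.

If all of $G_i$ is selected, then $b(u)$ changes by $V_{G_i}-w(G_i)$. Otherwise an item of weight less than $a$ did not fit into $Y'_{G_i}$, so afterwards $b(u)<a+\Delta_{G_i}$. Considering the last group of the second kind, if there is one, gives

$$b_\theta(u)\le a+\max_i\Delta_{G_i}+\max_{0\le i\le l}\ \sum_{i'>i}\big(V_{G_{i'}}-w(G_{i'})\big).\tag{8}$$

For these groups, $V_G-w(G)\le v(Z_t,G)-w(S_t\cap G)$. The last term of (8) is therefore at most a deviation of the kind bounded in Lemma 5.

To bound $\Delta_G$, define

$$d_G=\max_{t'}\big|v(Z^*,G\cap A_{t'})-w(S_t\cap G\cap A_{t'})\big|.$$

Order $S_t\cap G$ by increasing start time. Take the shortest prefix of weight at least $d_G$, or the whole set if there is none. Do the same with the order of decreasing end time. Delete both prefixes from $S_t\cap G$, which removes weight at most $2(d_G+a)$.

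At a time $t'\le t$, the active items of $S_t\cap G$ form a prefix of the first order. Either all of them were deleted, or their load fell by at least $d_G$. The case $t'\ge t$ is symmetric. The remaining set is thus a candidate for $Y_G$. Since $w(S_t\cap G)\ge V_G-d_G$, we obtain

$$\Delta_G\le3d_G+2a.$$

The sets $G\cap A_{t'}$ form two chains, one for $t'\le t$ and one for $t'\ge t$. So $d_G$ is at most $v(Z_t\setminus Z^*,G)$ plus two deviations bounded in Lemma 5.

Apply Lemma 5 conditional on $S_t$, and use $\mathbb E\max_i\Xi_i\le(\sum_i\mathbb E\,\Xi_i^2)^{1/2}$. Let $U_\theta$ be the items of type $\theta$, and let $\omega_\theta=\mathbb E\,w(S_t\cap U_\theta)$. The groups are disjoint, so (8) yields

$$\mathbb E\,b_\theta(u)\le O(a)+O(h)\sqrt{a\,\omega_\theta}+3\,\mathbb E\,v(Z_t\setminus Z^*,U_\theta).$$

There are $O(N^5)$ types, and $\sum_\theta\omega_\theta\le\sigma$. By Cauchy-Schwarz,

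$$\sum_\theta\mathbb E\,b_\theta(u)\le\sigma\cdot O\Big(\frac{N^5}R+\log R\,\sqrt{\frac{N^5}R}+\gamma\Big)=O(\gamma\sigma).$$

Taking expectations in (7) proves the lemma. ∎

It remains to pay for the discount in $\Phi$.

**Lemma 7.** *Every $X\subseteq U$ has a subset $X'$ such that $\operatorname{load}_t(X')\le(\operatorname{load}_t(X)-2\gamma\sigma)^+$ for all $t$, and $p(X')\ge p(X)-6\gamma\sigma|\beta|$.*

*Proof.* Let $Y\subseteq X$ be inclusion-minimal subject to $\operatorname{load}_t(Y)\ge\min\{2\gamma\sigma,\operatorname{load}_t(X)\}$ for all $t$. By minimality, every $j\in Y$ has a time $t_j\in I_j$ with $\operatorname{load}_{t_j}(Y)<2\gamma\sigma+a\le3\gamma\sigma$.

Fix $t$. The items $j\in Y\cap A_t$ with $t_j\le t$ are all active at the latest of their times $t_j$, so they weigh at most $3\gamma\sigma$. The same bound holds for those with $t_j>t$. By Lemma 2(b),

$$p(Y)\le\sum_t\beta_t\operatorname{load}_t(Y)\le6\gamma\sigma|\beta|.$$

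Take $X'=X\setminus Y$. ∎

### 3.5 Proof of Theorem 1 and consequences

By (4) and (5), Lemma 6 applies to every layer. Follow it by Lemma 7. The resulting subset of $U_k$ has load at most $(v(Z_t^*,U_k)-2\gamma\sigma_k)^+$ at time $t$. Its load is also at most $\sigma_k$. For $k\ge1$ this is Lemma 2(a), and for $k=0$ it holds because there are only $R$ draws.

Combine these subsets with the large items that have a token in $Z^*$. The load at $t$ is at most $\Phi(Z_t^*)\le C$, so the result is always feasible. By (5) and Lemmas 1, 2(c), 6 and 7, its expected profit is at least

$$(1-\gamma)\sum_jp_jx_j-O(\gamma)\sum_k\sigma_k|\beta^k|\ \ge\ (1-\gamma)\sum_jp_jx_j-O(\gamma)\,\mathrm{OPT}.$$

Hence $z(\mathcal F)\le(1+O(\gamma))\,\mathrm{OPT}$. A sufficiently large odd $N=O(1/\varepsilon)$ completes the proof. ∎

The family $\mathcal F$ depends on the profits, but the length bound does not. The convex hull $P$ of the feasible solutions is down-closed, so it is determined by its positive objectives. This gives a polyhedral statement.

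**Corollary 1.** *For some $r=O(\varepsilon^{-8}\log2C)$, every DW solution satisfying all consistency cuts of length at most $r$ has $x\in(1+\varepsilon)P$.*

Patterns of length at most $r$ span the same functions as monomials of degree at most $r$. Corollary 1 therefore also bounds the gap of level $r$ of the monomial hierarchy of Cifuentes et al. (2024) for this decomposition.

With a little extra capacity, the dependence on $C$ disappears.

**Corollary 2.** *Cuts of length $O(\varepsilon^{-8}\log(2/\varepsilon))$ give a bound of at most $1+\varepsilon$ times the integer optimum for capacity $(1+\varepsilon)C$.*

*Proof.* Let $L'=\lceil\log_2(2/\varepsilon)\rceil$. If $L\le L'$, apply Theorem 1. Otherwise run its proof on the layers $0,\dots,L'$ only, with $L'$ in place of $L$ in the definition of $M'$. Then add all items of the remaining layers. By Lemma 2(a), their load is at most $\sigma_{L'}\le\varepsilon C$. ∎

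## 4 Time-dependent capacities

Now let time $t$ have an integer capacity $C_t\le C$, and assume $w_j\le\min_{t\in I_j}C_t$ for each item $j$. This is general UFP. Blocks, columns and cuts are defined as before.

**Theorem 2.** *For some $r=O(\varepsilon^{-8}\log^3 2nC)$, the DW bound with all consistency cuts of length at most $r$ is at most $(1+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* **Classes.** For $g=0,\dots,L$, let $E_g$ contain the items with $2^{g-1}<\min_{t\in I_j}C_t\le2^g$. Call $j\in E_g$ *light* if $w_j\le2^{g-2}$. Apply Lemma 2 to the light items of each class, with capacity $2^{g+2}$. Add the other items of the class to its layer 0. They are large there, so Lemma 2(b) is never used for them.

Let $\mathrm{OPT}_g$ be the TKP optimum of the light items of $E_g$ with capacity $2^{g-2}$. The classes active at $t$ satisfy $2^{g-1}<C_t$, so their capacities $2^{g-2}$ sum to less than $C_t$. Thus $\sum_g\mathrm{OPT}_g\le\mathrm{OPT}$. Lemmas 1 and 2(c), together with $\mathrm{LP}(16\sigma)\le16\,\mathrm{LP}(\sigma)$, now give

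$$\sum_{\text{all layers}}\sigma|\beta|=O(\mathrm{OPT}).\tag{9}$$

There are at most $(L+3)^2$ layers in total.

**Regular sets.** Call $S\subseteq A_t$ *regular* if $w(S\cap E_g)\le2^{g+2}$ for all $g$. Every item of $E_g\cap A_t$ is active at the nearest time $t'\le t$ with $C_{t'}\le2^g$, or at the nearest such time $t'\ge t$.

For either choice of $t'$, let $W=w(S\cap E_g\cap A_t\cap A_{t'})$. Its variables are active at all times between $t$ and $t'$, and $W^r$ has degree at most $r$. The cuts therefore give

$$\mathbb E_{\mu_t}W^r=\mathbb E_{\mu_{t'}}W^r\le2^{gr}.$$

By Markov's inequality, a set drawn from $\mu_t$ is irregular with probability at most $\delta=2(L+1)2^{-r}$.

**Joining the samples.** Take $R=N^8\lceil\log_2 2nC\rceil$. Use fully independent marks, and track all tokens. Draw $S_t$ from $\mu_t$, replace it by $\emptyset$ if it is irregular, and sample each class independently as in Section 3.3.

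Call $M$ *good* if every layer has at most $2R$ active marked items at every time. Fix a good $M$. For regular $S$, the probability of a trace $Y$ is the product over classes of the expressions (3), with $M$ in place of $M'$. This is a polynomial $P_Y$ of degree at most $2R(L+3)^2$. If $r$ is at least this degree, $P_Y$ has the same expectation under $\mu_t$ and $\mu_{t+1}$.

For arbitrary $S$, the middle factors of (3) have absolute values summing over $Y_0$ to at most $(2n+1)^R$. The factors for the outcomes of one draw have absolute values summing to at most $2n+1$. Hence

$$\sum_Y|P_Y(S)|\le\Gamma:=(2n+1)^{2R(L+1)}.$$

Each of the two trace distributions is therefore within $\ell_1$-distance $(\Gamma+1)\delta$ of the same vector $(\mathbb E P_Y)_Y$. We can thus couple consecutive samples so that their traces differ with probability at most $(\Gamma+1)\delta$. For other $M$, couple them arbitrarily.

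**Rounding.** Call the outcome a *success* if $M$ is good, all consecutive traces agree, and

$$v(Z_t,U)\le w(S_t\cap U)+\gamma\sigma$$

for every time and layer. The relevant counts are sums of independent 0/1 variables with mean at most $R$. By Chernoff's bound, the failure probability is at most

$$T(\Gamma+1)\delta+2T(L+3)^2e^{-\gamma^2R/3}.$$

For a suitable $r=O(N^8\log^3 2nC)$, both this probability and $\delta$ are at most $\eta=\gamma/(nC)$.

Let $Z^*=\bigcup_tZ_t$ on success, and $Z^*=\emptyset$ otherwise. Since always $v(Z_t,U)\le n\sigma$, the hypotheses of Lemma 6 hold. Apply Lemmas 6 and 7 to every layer, and add the large items that have a token in $Z^*$. On success the load at $t$ is at most $w(S_t)\le C_t$, and on failure it is zero.

The tokens of one item in one sample have total size at most $8C$. As $w_j\ge1$ and $p_j\le\mathrm{OPT}$,

$$\mathbb E\operatorname{val}(Z^*)\ge\sum_jp_j(x_j-\delta-8C\eta)\ge\sum_jp_jx_j-9\gamma\,\mathrm{OPT}.$$

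By (9), the conversion to items loses another $O(\gamma)\,\mathrm{OPT}$. Taking $N=O(1/\varepsilon)$ large enough proves the theorem. ∎

## 5 Lower bounds

Angulo and Dey (2026) separate complete from partial patterns for closing the gap exactly. The next proposition gives a separation on the TKP, for a constant gap and with branching allowed.

**Proposition 1.** *Let $m$ be a positive multiple of 26. There is a TKP with $5m$ items, $C=3m+2$ and one constraint per block that has the following property. Suppose a tree branches on original variables, uses only cuts on complete patterns, and proves the bound $1.03\,\mathrm{OPT}$. Then it has at least $2^{m/26}$ leaves, or some leaf uses at least $2^{25m/26}$ cuts.*

*Proof.* Place $m$ copies of the example of Section 2.1 at disjoint times, with weights multiplied by $m+1$. Add $m$ *fillers* of weight 1 and profit $1/m$ that are always active. With $C=3m+2$ the fillers never affect feasibility, so $\mathrm{OPT}=6m+1$.

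Call a branching *fresh* if it is the first on its root path to involve that filler or that copy. Descend from the root. At a fresh branching, choose a child with at most half of the leaves. At any other branching, choose a child that contains an integer solution. Every node visited then contains an integer solution.

If there are fewer than $2^{m/26}$ leaves, we reach one after fewer than $m/26$ fresh branchings. If this leaf has fewer than $2^{25m/26}$ cuts, some assignment of the fillers respects the branching and occurs in none of its patterns.

Use this assignment in every column. Use the fractional solution of Section 2.1 in the untouched copies, and integer solutions in the others. All cuts read $0=0$, and the value is at least $6.5\cdot25m/26=6.25m>1.03\,(6m+1)$. ∎

The second bound adapts the random-restriction argument for parity from circuit complexity (see Goldmann, 1997; Amano and Maruoka, 2005).

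**Proposition 2.** *For every $m\ge2$ there is a two-block TKP with $3m+1$ items and $C=2m$ such that $z(\mathcal F)<(1+\frac1{4m+1})\,\mathrm{OPT}$ requires both a cut of length $m$ and $|\mathcal F|\ge(3/2)^m-m-1$.*

*Proof.* There are two times. They share $m$ items of weight 1 and profit 2. Each time also has $m$ private items of weight 2 and profit 2. The second time has one more item $j_0$, of weight 1 and profit 3.

The objective equals $\operatorname{load}_1+\operatorname{load}_2+2x_{j_0}$. The value $4m+2$ requires an even number of shared items at the first time and an odd number at the second. Thus $\mathrm{OPT}\le4m+1$. The relaxation attains $4m+2$ whenever some distribution on even shared sets and some distribution on odd shared sets agree on all imposed patterns.

If all patterns are shorter than $m$, the two uniform distributions agree on them.

Suppose instead that $|\mathcal F|+m+1<(3/2)^m$. Add the empty pattern and the $m$ patterns $x_j=1$ to the list. Independently set each shared variable to 0, set it to 1, or leave it free, each with probability $1/3$. A given pattern agrees with the fixed values and involves all free variables with probability $(2/3)^m$. Hence some restriction has no such pattern in the list. It has a free variable, because the empty pattern is listed.

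Take the uniform distributions on the even and on the odd completions of this restriction. Each listed pattern either matches no completion or omits a free variable. In the second case, flipping that variable shows that the pattern has equal probability under both distributions. ∎

In Theorem 1, the length must therefore be $\Omega(1/\varepsilon)$ and the number of cuts $2^{\Omega(1/\varepsilon)}$ in the worst case.

Finally, chain structure alone does not give Theorem 1. For large even $m$, the Gilbert-Varshamov bound provides a binary linear code of length $m$, dimension $m/2$ and dual distance greater than $m/10$. By counting, some coset has distance greater than $m/10$ from the code. Define two packing blocks as the down-closures of the vectors $(y,\mathbf 1-y)$, with $y$ in the code and in the coset respectively, and give all variables profit 1. The uniform distributions on these two sets of vectors agree on all patterns of length at most $m/10$, and have value $m$. Every integer solution has value at most $0.9m$.

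## 6 Conclusion

Consistency cuts can replace branching on the temporal knapsack problem at any fixed accuracy. Patterns of length logarithmic in the capacity give gap $1+\varepsilon$, and polynomially many in $n$ and $C$ suffice. Polylogarithmic length suffices for general unsplittable flow on a path. Complete patterns have no such guarantee, even with branching, which gives a reason to separate partial patterns in practice.

The constants in our proof are far too large for direct use, and the number of cuts is only pseudo-polynomial when $C$ is written in binary. The main open question is whether a length depending on $\varepsilon$ alone suffices without the extra capacity of Corollary 2. A second question is whether the short cuts can be chosen so that pricing remains as easy as a knapsack problem.

## References

- Amano, K., Maruoka, A. (2005). On the complexity of depth-2 circuits with threshold gates. *MFCS*.
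- Anagnostopoulos, A., Grandoni, F., Leonardi, S., Wiese, A. (2013). Constant integrality gap LP formulations of unsplittable flow on a path. *IPCO*.
- Angulo, G., Dey, S. S. (2026). Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665.
- Bansal, N., Chakrabarti, A., Epstein, A., Schieber, B. (2006). A quasi-PTAS for unsplittable flow on line graphs. *STOC*.
- Batra, J., Garg, N., Kumar, A., Mömke, T., Wiese, A. (2015). New approximation schemes for unsplittable flow on a path. *SODA*.
- Bonsma, P., Schulz, J., Wiese, A. (2011). A constant factor approximation algorithm for unsplittable flow on paths. *FOCS*.
- Calinescu, G., Chakrabarti, A., Karloff, H., Rabani, Y. (2011). An improved approximation algorithm for resource allocation. *ACM Transactions on Algorithms* 7.
- Chekuri, C., Ene, A., Korula, N. (2009). Unsplittable flow in paths and trees and column-restricted packing integer programs. *APPROX*.
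- Cifuentes, D., Dey, S. S., Xu, J. (2024). Lagrangian dual for integer optimization with zero duality gap that admits decomposition. arXiv:2411.12085.
- Clausen, J. V., Lusby, R., Ropke, S. (2021). Consistency cuts for Dantzig-Wolfe reformulations. arXiv:2105.13076.
- Goldmann, M. (1997). On the power of a threshold gate at the top. *Information Processing Letters* 63.
- Grandoni, F., Mömke, T., Wiese, A. (2022a). Unsplittable flow on a path: The game! *SODA*.
- Grandoni, F., Mömke, T., Wiese, A. (2022b). A PTAS for unsplittable flow on a path. *STOC*.
- Grandoni, F., Mömke, T., Wiese, A., Zhou, H. (2018). A (5/3+ε)-approximation for unsplittable flow on a path: Placing small tasks into boxes. *STOC*.
- Jozefiak, A., Shepherd, F. B., Weninger, N. (2022). A knapsack intersection hierarchy applied to all-or-nothing flow in trees. arXiv:2201.02914.
- Karlin, A. R., Mathieu, C., Nguyen, C. T. (2011). Integrality gaps of linear and semi-definite programming relaxations for knapsack. *IPCO*.
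- Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and Its Applications* 7.
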